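# Lower Bounds for the Least-Squares Random Feature Method with ReLU$^k$ Features, and the Sharp Oversampling Exponent in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Luo and Peng bounded the worst-case residual error of a two-stage estimator built from $m$ random features and $n$ noiseless collocation observations of a linear PDE. They asked whether the unregularized least-squares estimator of the random feature method obeys the same bound. We show that under their sampling scheme it does not, for the Poisson equation with $\mathrm{ReLU}^k$ features, $k\ge3$. Let $N=\min\{m,n\}$ and $\kappa=\max\{m,n\}/N$. On an interval, the worst-case squared error of the minimum-norm solution is, with high probability, at least of order
$$N^{-2(k-1)}+N^{-2}\kappa^{-2(k-1)(k-2)-1}.$$
This is sharp up to logarithms when $\kappa$ grows like a positive power of $N$. For $k=3$, the thresholds for the optimal exponent are $n=m^{7/5}$ and $m=n^{7/5}$. On the unit ball in dimension $d\ge2$, the squared error of the minimum-norm solution exceeds the optimal order by a factor of at least $m^{1/d}$ when $n=m^{1+\beta}$ with $0<\beta<1/d$. For $d\ge4$ and an explicit range of $\beta>0$, the worst-case error diverges however the minimizer is chosen.

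## 1 Introduction

The random feature method (RFM) [1] solves a linear partial differential equation with a two-layer network whose hidden parameters are drawn at random and then frozen. The $m$ output coefficients are fitted by least squares at $n$ collocation points, so training is a single linear solve. Good approximation by the features does not guarantee that this solve returns a good approximation.

Chen, Luo and Peng [2] measure accuracy by the worst-case squared residual error over the unit ball of the reproducing kernel Hilbert space (RKHS) of the features. Put
$$N=\min\{m,n\},\qquad M=\max\{m,n\},\qquad \kappa=M/N .$$
They prove that every estimator with values in the feature span has error $\gtrsim\mu_{N+1}$, where $\mu_j$ are the eigenvalues of an associated integral operator. They also attain the order $\mu_l$ with $l\asymp N/\log N$. Their estimator has two stages: kernel ridge regression in the full RKHS, followed by exact projection onto the features. Whether the direct least-squares estimator satisfies the same bound is left open [2, Sections 5.3 and 6].

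We study this question for the Poisson equation with $\mathrm{ReLU}^k$ features, $k\ge3$, where $\mu_j\asymp j^{-1-(2k-3)/d}$. Features and collocation points are sampled independently, from a class of densities that contains those of [2]. Let $E^\dagger_{m,n}$ be the worst-case squared error of the minimum-norm least-squares solution. Let $E^{\rm best}_{m,n}\le E^\dagger_{m,n}$ be that of the best least-squares solution, chosen with knowledge of the target. Section 4 states the following results precisely.

- **A lower bound on the interval.** Let $\chi_k=2(k-1)(k-2)+1$. With high probability,
$$E^\dagger_{m,n}\gtrsim N^{-2(k-1)}+N^{-2}\kappa^{-\chi_k}.$$
For $n\ge m$ the same holds for $E^{\rm best}_{m,n}$. Thus for $n\asymp m$ the minimum-norm solution is at best first-order accurate, however large $k$ is.

- **A matching upper bound on the interval.** If $\kappa$ lies between two positive powers of $N$, the bound for $E^\dagger_{m,n}$ is sharp up to logarithms. The critical oversampling ratio is $\kappa=N^{2(k-2)/\chi_k}$, in both the overdetermined and the underdetermined regime.

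- **A polynomial loss in every dimension.** On the unit ball with $d\ge2$ and $m\ll n\ll m^{(d+1)/2}$, with high probability,
$$E^\dagger_{m,n}\gtrsim n^{-1-\frac{2k-5}{d+1}}(\log n)^{-2}.$$

- **Divergence from dimension four on.** On the unit ball with $d\ge4$ and $m\ll n\ll m^{(d-1)/2}$, with high probability,
$$E^{\rm best}_{m,n}\gtrsim m^{2k}\,n^{-\frac{6k+d-6}{d-1}}.$$
This tends to infinity for $n\asymp m\log m$, and also for small polynomial oversampling.

With the densities of [2], the two-stage estimator is nearly optimal on the same samples. The losses are therefore caused by the least-squares solve.

### 1.1 Related Work

**Least squares from random samples.** The usual analysis proves that the empirical and continuous norms are equivalent on the trial space [3]. Christoffel sampling achieves this with $O(m\log m)$ points [4], and Linghu and Wang [5] develop it for RFM residuals. Such densities depend on the realized features, whereas those of [2] do not. For algebraic polynomials, superlinear sampling is known to be necessary with equispaced or uniformly random points [6, 7]. That is an endpoint effect in a fixed space. Our one-dimensional obstruction lies in the interior and comes from the randomness of the space.

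**Linearized ReLU$^k$ networks.** Liu, Mao and Xu [8] identify the RKHS as a Sobolev space and prove approximation rates. On the sphere, for sufficiently large $k$, least-squares collocation is optimal with $n\asymp m$ if the parameters are antipodally quasi-uniform and the points are quasi-uniform [9]. On bounded domains, [10] gives interior estimates with a coefficient penalty. It is noted in [11] that random parameters can make Gram matrices ill-conditioned, but this alone does not bound the error from below.

**Double descent and skeleton approximation.** The error peak of ridgeless regression near $m=n$ is analyzed in proportional asymptotics in [12]. Holzmüller [13] proves a general lower bound driven by label noise. Our data are noiseless, and on the interval the loss extends over a polynomially wide range of $n/m$. We write the estimator as a pseudo-skeleton approximation [14] of an integral operator. For matrices, independently chosen rows and columns are known to risk a nearly singular intersection, which motivates thresholding and oversampling [15, 16]. The exchange of features and observations in Section 5.1 is suggested by the duality framework of [2].

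### 1.2 Notations

We write $\mathbb P_l$ for the polynomials of degree at most $l$, $\sigma_j(\cdot)$ for singular values, and $\mathbf A^\dagger$ for the Moore–Penrose inverse. Throughout, $k\ge3$ is an integer and
$$s=k-2,\qquad r=k-1 .$$
Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed data of Section 3 unless indicated otherwise.

Section 2 collects two tools and Section 3 fixes the setting. The results are stated in Section 4 and proved in Section 5. Section 6 concludes, and Appendix A proves two auxiliary lemmas.

## 2 Preliminaries

### 2.1 B-splines

Distinct knots $\tau_j\in(0,1)$ divide $[0,1]$ into *knot intervals*. A *spline* is a function $v+\sum_j a_j(y-\tau_j)_+^s$ with $v\in\mathbb P_s$. We call the $a_j$ its *jumps*.

We use the following facts [17]. With $r$-fold knots added at $0$ and $1$, the B-splines $B_j$ form a basis, are nonnegative, and sum to one. Each is supported on at most $r$ consecutive knot intervals. The B-spline with interior knots $\tau_0<\dots<\tau_r$ is a combination of the corresponding functions $(y-\tau_j)_+^s$. It is positive on $(\tau_0,\tau_r)$, vanishes elsewhere, and satisfies
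$$B(y)=\frac{(y-\tau_0)^s}{\prod_{l=1}^{s}(\tau_l-\tau_0)}\qquad\text{on }[\tau_0,\tau_1].\tag{1}$$
Let $e=\sum_jc_jB_j$, and let $I_j$ be a longest knot interval in the support of $B_j$. The de Boor–Fix formula [18], evaluated in $I_j$, and Markov's inequality for polynomials give
$$|c_j|\lesssim\|e\|_{L^\infty(I_j)},\tag{2}$$
uniformly in the knots.

### 2.2 Negative Moments of Polynomials

The following standard estimate is proved in Appendix A.

**Lemma 1.** *Let $P\neq0$ be a polynomial in $l$ variables with integer coefficients and degree at most $s$ in each variable. For $0<\vartheta<1/s$,*
$$\int_{[0,1]^l}|P|^{-\vartheta}\le\Big(\frac2{1-s\vartheta}\Big)^l .$$

## 3 Problem Setting

### 3.1 PDE Problem and Features

We consider $-\Delta u^*=f^*$ in $\Omega$ with $u^*=g^*$ on $\partial\Omega$. Let $\rho_I$ and $\rho_B$ be the uniform probability measures on $\Omega$ and $\partial\Omega$. For fixed $\eta>0$, the residual norm is
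$$\|u\|_{\mathcal R}^2=\|\Delta u\|_{L^2(\rho_I)}^2+\eta\|u\|_{L^2(\rho_B)}^2 .$$
We use two models, each with the uniform probability measure $\pi$ on the parameter set $\Theta$.

- For $d=1$, take $\Omega=(0,1)$, $\Theta=[-1,1]$ and $\phi(x,t)=(x-t)_+^k$.
- For $d\ge2$, take the unit ball $\Omega$, $\Theta=\mathbb S^d$ and $\phi(x,\theta)=(\theta\cdot(x,1))_+^k$.

The RKHS $\mathcal H$ is the range of $\Phi b=\int\phi(\cdot,\theta)b(\theta)\,d\pi(\theta)$ on $L^2(\pi)$, with the quotient norm. Up to equivalence of norms,
$$\mathcal H=H^{k+(d+1)/2}(\Omega).\tag{3}$$
This is Taylor's formula for $d=1$, and [8, Theorem 2.3] for $d\ge2$.

### 3.2 Sampling

We draw $m$ parameters $\theta_j$ from $p\,d\pi$, $n_I$ interior points from $q_I\,d\rho_I$, and $n_B$ boundary points from $q_B\,d\rho_B$, all independently. Here $n=n_I+n_B$ and $n_I\asymp n_B\asymp n$. The densities may depend on $m$ and $n$.

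**Assumption 1.** For a fixed $D$, we have $p\ge1/D$ and $1/D\le q_I,q_B\le D$. If $d=1$, then also $p\le D$. If $d\ge2$, then $q_B\equiv1$.

Let $Y=L^2(\rho_I)\oplus L^2(\rho_B)$, $\mathcal Pu=(-\Delta u,\sqrt\eta\,u|_{\partial\Omega})$ and $Q=\mathcal P\Phi$. Set $\mu_j=\sigma_j(Q)^2$. These are the residual eigenvalues of [2], and they are comparable to its PDE eigenvalues.

**Lemma 2.** *We have $\mu_j\asymp j^{-1-(2k-3)/d}$. The densities prescribed in [2, Theorems 3 and 5] satisfy Assumption 1.*

The proof is in Appendix A. Uniform sampling also satisfies Assumption 1.

### 3.3 Collocation-Based Estimator

The trial space $\Sigma_m$ consists of the functions
$$u_\alpha=\sum_{j=1}^m\frac{\alpha_j\,\phi(\cdot,\theta_j)}{\sqrt{mp(\theta_j)}},\qquad\alpha\in\mathbb R^m .$$
Let $\mathcal Ou\in\mathbb R^n$ have entries $-\Delta u(x_i)/\sqrt{n_Iq_I(x_i)}$ at interior points and $\sqrt\eta\,u(x_i)/\sqrt{n_Bq_B(x_i)}$ at boundary points. The empirical residual of [2] is $|\mathcal Ou-\mathcal Ou^*|^2$. Denote its set of minimizers in $\Sigma_m$ by $\mathrm{LS}(u^*)$.

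With $\mathbf A\alpha=\mathcal Ou_\alpha$, the minimum-norm solution $\hat u^\dagger$ has coefficient vector $\mathbf A^\dagger\mathcal Ou^*$. Define
$$E^\dagger_{m,n}=\sup_{\|u^*\|_{\mathcal H}\le1}\|\hat u^\dagger-u^*\|_{\mathcal R}^2,\qquad
E^{\rm best}_{m,n}=\sup_{\|u^*\|_{\mathcal H}\le1}\ \inf_{\hat u\in \mathrm{LS}(u^*)}\|\hat u-u^*\|_{\mathcal R}^2 .$$
As in [2], the supremum is taken after sampling. A lower bound on $E^{\rm best}_{m,n}$ applies to every rule for selecting a minimizer.

## 4 Main Results

Assumption 1 is in force throughout.

### 4.1 The Interval

Recall that $\chi_k=2(k-1)(k-2)+1=2rs+1$.

**Theorem 3.** *Let $d=1$ and $\delta\in(0,1)$. There are $c_\delta,N_\delta>0$ such that, for $N\ge N_\delta$, with probability at least $1-\delta$,*
$$E^\dagger_{m,n}\ge c_\delta\big(N^{-2(k-1)}+N^{-2}\kappa^{-\chi_k}\big).$$
*If $n\ge m$, the same holds for $E^{\rm best}_{m,n}$.*

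**Theorem 4.** *Let $d=1$ and $\varepsilon\in(0,1)$. There is $C_\varepsilon$ such that, if $N^\varepsilon\le\kappa\le N^{1/\varepsilon}$, then with probability tending to one as $N\to\infty$,*
$$E^\dagger_{m,n}\le(\log N)^{C_\varepsilon}\big(N^{-2(k-1)}+N^{-2}\kappa^{-\chi_k}\big).$$

Together, the two theorems determine the exponent.

**Corollary 5.** *Let $d=1$ and $\kappa=N^{\beta+o(1)}$ with $0<\beta<\infty$. Then, in probability,*
$$\frac{\log E^\dagger_{m,n}}{\log N}\longrightarrow-\min\{2(k-1),\ 2+\chi_k\beta\}.$$
*The optimal exponent is attained if and only if $\beta\ge\beta_k:=2(k-2)/\chi_k$.*

For example, $\beta_3=2/5$ and $\beta_4=4/13$.

**Remark 1.** Norm equivalence cannot detect this threshold. For $n\ge m$ and $\beta<1/(k-1)$, the proof of Theorem 3 produces a B-spline whose ratio of continuous to empirical norm tends to infinity. Since $\beta_k<1/(k-1)$, the estimator becomes nearly optimal before the two norms become equivalent.

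### 4.2 The Ball

**Theorem 6.** *Let $d\ge2$ and $\delta\in(0,1)$. There are $c_\delta,C_\delta>0$ such that, if $C_\delta m\le n\le c_\delta m^{(d+1)/2}$, then with probability at least $1-\delta$,*
$$E^\dagger_{m,n}\ge c_\delta\,n^{-1-\frac{2k-5}{d+1}}(\log n)^{-2}.$$
*The bound holds even if the supremum is restricted to harmonic targets.*

**Theorem 7.** *Let $d\ge4$ and $\delta\in(0,1)$. There are $c_\delta,C_\delta>0$ such that, if $C_\delta m\le n\le c_\delta m^{(d-1)/2}$, then with probability at least $1-\delta$,*
$$E^{\rm best}_{m,n}\ge c_\delta\,m^{2k}\,n^{-\frac{6k+d-6}{d-1}} .$$

**Corollary 8.** *Let $n=m^{1+\beta+o(1)}$ and $m\to\infty$.*

1. *If $d\ge2$ and $0<\beta<1/d$, then $E^\dagger_{m,n}\ge m^{1/d}\mu_m$ with probability tending to one.*
2. *If $d\ge4$ and $0<\beta<\frac{(2k-1)(d-4)+2}{6k+d-6}$, then $E^{\rm best}_{m,n}\to\infty$ in probability.*

*Proof.* In the first case, $1+\beta<\frac{d+1}d\le\frac{d+1}2$, so Theorem 6 applies. Moreover,
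$$(1+\beta)\Big(1+\frac{2k-5}{d+1}\Big)<1+\frac{2k-3}{d}-\frac1d .$$
In the second case, $1+\beta<\frac{2k(d-1)}{6k+d-6}\le\frac{d-1}2$. Hence Theorem 7 applies and gives a positive power of $m$. ∎

## 5 Analysis of the Least-Squares Estimator

### 5.1 Duality and Reduction to Splines

Let $d=1$. We reduce both regimes to one problem with many more observations than unknowns.

**The spline problem.** The data are an interval $\mathcal J\supset[0,1]$, a fixed finite-dimensional normed space $F$ of functions on $\mathcal J$, and two independent samples.

- The *knots* $\tau_j$ are those of $\asymp N$ i.i.d. variables that fall in $(0,1)$, where their density is $\asymp1$.
- The *sites* $y_i$ are $\asymp M$ i.i.d. points with density $\asymp1$ on $\mathcal J$. They carry weights $w_i\asymp1/M$.

Put
$$\langle f,g\rangle_M=\sum_iw_if(y_i)g(y_i),\qquad V=F+\operatorname{span}\{(y-\tau_j)_+^s\},$$
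$$(\mathcal Kb)(y)=\int_0^1(y-\tau)_+^s\,b(\tau)\,d\tau .$$
Targets have the form $f=v+\mathcal Kb$ with $v\in F$. A *fit* is a minimizer $\hat f$ of $\|f-g\|_M$ over $g\in V$. Its coefficient of $(y-\tau_j)_+^s$ is denoted by $\hat a_j$.

We work on the event that both endpoints are collocation points and at least $k+1$ parameters $t_j$ are negative. Its probability tends to one.

**Case P: $n\ge m$.** Take $\mathcal J=[0,1]$ and $F=\mathbb P_s$. The knots are the positive $t_j$, and the sites are the interior collocation points.

Since $\Sigma_m\supset\mathbb P_k$, an affine function can be added to any trial function without changing its interior residual. Hence every $\hat u\in\mathrm{LS}(u^*)$ agrees with $u^*$ at both endpoints. It follows that $\hat f=\hat u''$ is a fit of $f=(u^*)''$, and
$$\|\hat u-u^*\|_{\mathcal R}=\|\hat f-f\|_{L^2(\mathcal J)} .$$
The coefficient vector of $\hat u^\dagger$ lies in the range of $\mathbf A^\top$. Therefore, for suitable numbers $c_i,\gamma_0,\gamma$,
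$$\hat u^\dagger=\sum_j\frac{g(t_j)}{mp(t_j)}\phi(\cdot,t_j),\qquad g(t)=\sum_ic_i(y_i-t)_+^s+\gamma_0(-t)_+^k+\gamma(1-t)^k.\tag{4}$$

**Case D: $n<m$.** Let $S\alpha=\mathcal Pu_\alpha$ and $R=\mathcal O\Phi$. Taking adjoints gives
$$E^\dagger_{m,n}=\|Q-S\mathbf A^\dagger R\|^2=\|Q^*-R^*(\mathbf A^\top)^\dagger S^*\|^2.\tag{5}$$
For $z\in Y$ and $\xi\in\mathbb R^n$,
$$(Q^*z)(t)=\langle\mathcal P\phi(\cdot,t),z\rangle_Y,\qquad (R^*\xi)(t)=\xi\cdot\mathcal O\phi(\cdot,t).$$
The vectors $S^*z$ and $\mathbf A^\top\xi$ list the values of these two functions at the $t_j$, divided by $\sqrt{mp(t_j)}$. Thus $R^*(\mathbf A^\top)^\dagger S^*z$ is a weighted least-squares fit of $Q^*z$ at the points $t_j$, taken from the range of $R^*$.

In the variable $y=1-t$, this is the spline problem with
$$\mathcal J=[0,2],\qquad F=\operatorname{span}\{y^k,(y-1)_+^k\},\qquad \tau_j=1-x_j,\qquad y_i=1-t_i,$$
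where the $x_j$ are the interior collocation points. The target is $f(y)=(Q^*z)(1-y)$, and
$$E^\dagger_{m,n}\asymp\sup_{\|z\|\le1}\|\hat f-f\|^2_{L^2(\mathcal J)}.$$
The vector $(\mathbf A^\top)^\dagger S^*z$ lies in the range of $\mathbf A$, so it equals $\mathcal Ou_\alpha$ for some $\alpha$. Consequently $\hat a_j=k(k-1)u_\alpha''(x_j)/(n_Iq_I(x_j))$.

**Properties common to both cases.** If $u^*$ (Case P) or $z$ (Case D) has norm at most one, then $f=v+\mathcal Kb$ with $\|v\|+\|b\|_{L^2}\lesssim1$. Conversely, any $f\in C_c^\infty(0,1)$ equals $\mathcal K(f^{(r)}/s!)$. It therefore arises from a $u^*$ or $z$ of norm $\lesssim\|f^{(r)}\|_{L^2}$.

The fit that corresponds to the minimum-norm solution satisfies
$$\hat a_j=\lambda_j\Big(\sum_ic_i(y_i-\tau_j)_+^s+\gamma(1-\tau_j)^k\Big),\qquad\lambda_j\asymp1/N,\tag{6}$$
with $\gamma=0$ in Case D.

### 5.2 Lower Bound on the Interval

The proof finds a B-spline whose support contains a single site, very close to its left end. Every fit must interpolate at that site, which forces a large jump.

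*Proof of Theorem 3.* The operator $S\mathbf A^\dagger R$ has rank at most $N$, and $\dim\Sigma_m\le m$. Hence $E^\dagger_{m,n}\ge\mu_{N+1}$ and $E^{\rm best}_{m,n}\ge\mu_{m+1}$. This gives the first term.

Put $\zeta=T\kappa^r/N$, where $T=T(\delta)\ge1$ is chosen below. The second term equals
$$N^{-2r}\kappa^{-1}(T/\zeta)^{2s}.$$
We may therefore assume that $\zeta$ is below a small fixed constant, since otherwise the first term dominates. In particular, $\kappa\le N^{1/2}$.

*Step 1: regular blocks.* Divide $[0,1]$ into $N$ equal blocks. In Steps 1 and 2, positions within a block are given in the coordinate that maps it onto $[0,1]$. Fix $k+1$ disjoint nondegenerate closed subintervals of $[1/3,1/2]$. For $a\in(0,1/12]$, call a block *regular* if:

- (a) it contains at most $\kappa/a$ sites;
- (b) each of the fixed subintervals contains at least $a\kappa$ sites;
- (c) $[2/3,5/6]$ contains at least $a\kappa$ sites at distance more than $a/\kappa$ from all other sites;
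- (d) it contains exactly $r+2$ knots.

For small fixed $a$, each block is regular with probability at least $c$. To see this, let $\nu$ be its number of sites, a binomial variable with mean $\asymp\kappa$. For any fixed $\nu_0$, we have $\nu\ge\nu_0$ and $\nu\asymp\kappa$ with probability bounded below.

Condition on such a $\nu$, with $\nu_0$ large. By Chebyshev's inequality, with probability at least $3/4$, each of the $k+2$ intervals in (b) and (c) contains at least $c_1\nu$ sites. The expected number of sites of the block with another one within $a/\kappa$ is $O(a\nu)$. For small $a$, this number is at most $c_1\nu/2$ with probability at least $3/4$. Finally, (d) is independent of the sites and has probability bounded below.

Changing one sample changes the number of regular blocks by at most two. By the Efron–Stein inequality, the variance of this number is $O(M)=O(N^{3/2})$. So there are at least $cN$ regular blocks with probability tending to one.

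*Step 2: a barely observed B-spline.* Condition on the sites and on the block to which each knot belongs. Label the knots of a regular block $\tau_{-1}<\tau_0<\dots<\tau_r$. Consider the event that, for one of the sites $y_*$ in (c),
$$\tau_{-1}<\frac14,\qquad 0<y_*-\tau_0<\frac{a\zeta}\kappa,\qquad \tau_1,\dots,\tau_r\in\Big(y_*+\frac a{2\kappa},\,y_*+\frac a\kappa\Big).$$
Different choices of $y_*$ give disjoint events. The probability is thus at least
$$c\,\kappa\cdot(\zeta/\kappa)\cdot\kappa^{-r}=cT/N.$$
The blocks are conditionally independent, so the event occurs in some block with probability at least $1-e^{-cT}$. Choose $T$ with $e^{-cT}\le\delta/2$, and fix such a block.

*Step 3: the target.* Let $0\le\psi\le1$ be a fixed smooth function of the block coordinate, equal to one on $[1/3,1/2]$ and supported in $(1/4,7/12)$. Its support lies in $I=(\tau_{-1},\tau_0)$. We return to the original coordinate and write $\|\cdot\|_\infty$ for the supremum over the block.

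By (b) and Lagrange interpolation,
$$\|g\|_\infty^2\lesssim N\langle\psi g,g\rangle_M,\qquad g\in\mathbb P_k.\tag{7}$$
For $g\in V$, let $g_I\in\mathbb P_k$ be the polynomial that agrees with $g$ on $I$. Then $\|g_I\|_\infty\lesssim N^{1/2}\|g\|_M$. Hence there is $K\in V$ with
$$g_I(y_*)=\langle g,K\rangle_M\qquad\text{for all }g\in V.$$
Let $B$ be the B-spline with knots $\tau_{-1},\dots,\tau_{r-1}$. By (1) we have $B_I(y_*)\gtrsim1$, and by (a) we have $\|B\|_M^2\lesssim1/N$. Therefore
$$\|K_I\|_\infty\ge K_I(y_*)=\|K\|_M^2\ge\frac{B_I(y_*)^2}{\|B\|_M^2}\gtrsim N .$$
Set $f=\psi K_I/\|K_I\|_\infty$. Then $\|f^{(r)}\|_{L^2}\lesssim N^{r-1/2}$ and $\|f\|_M\lesssim N^{-1/2}$. For every fit $\hat f$, the normal equations and (7) give
$$\hat f_I(y_*)=\langle f,K\rangle_M\gtrsim\frac{\|K_I\|_\infty}N\gtrsim1,\qquad\|\hat f_I\|_\infty\lesssim N^{1/2}\|f\|_M\lesssim1 .$$

*Step 4: amplification.* The B-spline with knots $\tau_0,\dots,\tau_r$ is nonzero at $y_*$ and at no other site. Its normal equation says that $\hat f(y_*)=f(y_*)=0$.

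On $(\tau_0,\tau_1)$ we have $f=0$ and $\hat f=\hat f_I+\hat a_0(y-\tau_0)^s$. Since $y_*-\tau_0\le\zeta/M$, it follows that $|\hat a_0|\gtrsim(M/\zeta)^s$. Also $\tau_1-\tau_0\asymp1/M$, so
$$\|\hat f-f\|_{L^2(\tau_0,\tau_1)}\ge(c\zeta^{-s}-C)M^{-1/2}\gtrsim\zeta^{-s}M^{-1/2}.$$
After normalizing the target, the squared error is at least
$$c\,\zeta^{-2s}M^{-1}N^{1-2r}=c\,T^{-2s}N^{-2}\kappa^{-\chi_k}.\qquad∎$$

### 5.3 Upper Bound on the Interval

We show that no configuration that is likely to occur does substantially more damage than the one above. The amplification in a cluster of knots is bounded by the inverse of a determinant. This determinant has degree at most $s$ in each sample, so Lemma 1 controls its tail.

*Proof of Theorem 4.* Put $L=\log^2N$ and $\ell=L/M$. Constants may depend on $\varepsilon$, and $a\preceq b$ means $a\le L^Cb$. Let $f=v+\mathcal Kb$ with $\|v\|+\|b\|_{L^2}\lesssim1$, and let $\hat f$ be the fit corresponding to the minimum-norm solution. None of the events below depends on $f$.

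*Step 1: a good event.* Fix an integer $J_0>1+1/\varepsilon$. With probability tending to one:

- (G1) every interval $I\subset\mathcal J$ with $|I|\ge\ell/(2k+1)$ contains $\asymp M|I|$ sites;
- (G2) every subinterval of $(0,1)$ of length $L/N$ contains a knot, and no knot lies within $1/(NL)$ of $0$ or $1$;
- (G3) no interval of length $J_0\ell$ contains $J_0$ knots.

Indeed, (G1) and the first part of (G2) follow from Chernoff's inequality and a union bound over a grid. The remaining failure probabilities are $O(1/L)$ and $O(N(L/\kappa)^{J_0-1})$.

Split an interval $I$ with $|I|\ge\ell$ into $2k+1$ equal parts. Given $g\in\mathbb P_k$, choose in every other part a site minimizing $|g|$, and interpolate at these $k+1$ sites. By (G1),
$$|I|\,\|g\|_{L^\infty(I)}^2\lesssim\sum_{y_i\in I}w_ig(y_i)^2.\tag{8}$$

*Step 2: a comparison spline.* Divide $[0,1]$ into equal cells of length $H\asymp L/N$, large enough that by (G2) each cell contains $r$ knots at mutual distances $\gtrsim H$. On each cell, replace $\tau\mapsto(y-\tau)_+^s$ in the integral $\mathcal Kb$ by its Lagrange interpolant at these knots. This gives
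$$\mathcal Kb=\sum_ja_j^\circ(y-\tau_j)_+^s+\varrho,\qquad|a_j^\circ|\lesssim H^{1/2}\|b\|_{L^2}.$$
The interpolation is exact unless $y$ lies in the cell. So $\varrho=0$ for $y\ge1$, and $|\varrho|\lesssim H^{r-1/2}\|b\|_{L^2(\text{cell})}$ on each cell. Summing with (G1), we obtain
$$\|\varrho\|_{L^2}+\|\varrho\|_M\preceq N^{-r},\qquad\|\varrho\|_{L^\infty}\preceq N^{1/2-r},\qquad|a_j^\circ|\preceq N^{-1/2}.\tag{9}$$
In particular $\|\hat f-f\|_M\preceq N^{-r}$, because $f-\varrho\in V$. Let $e=\hat f-f+\varrho$ on $[0,1]$, so that $\|e\|_M\preceq N^{-r}$. In Case P, $e$ is a spline with jumps $\hat a_j-a_j^\circ$.

In Case D, $\hat f-f$ is a polynomial on $[1,2]$, so its $L^2$ norm there is $\preceq N^{-r}$ by (8). On $[0,1]$, $e$ is a spline plus a term $c_*y^k$. Knot intervals of length at least $c/N$ cover at least half of $[0,1]$, and on each of them $e^{(r)}=k!\,c_*y$. The polynomial inverse inequality and (8) give
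$$|c_*|\lesssim N^r\|e\|_M\preceq1.$$
On $[0,1]$, the function $y^k$ is the image of $k(k-1)\tau$ under $\mathcal K$. Repeat the construction of $a^\circ$, $\varrho$ and $e$ with $b(\tau)-c_*k(k-1)\tau$ in place of $b(\tau)$. The bounds above are preserved, and $e$ becomes a spline with jumps $\hat a_j-a_j^\circ$.

In both cases, it remains to bound $\|e\|_{L^2(0,1)}$.

*Step 3: away from clusters.* Call a knot interval *long* if its length is at least $\ell$, and *short* otherwise. The first and last intervals are long by (G2). A *cluster* is a maximal union of consecutive closed short intervals, provided it contains at least $r+1$ knots. By (G3), it has fewer than $J_0$ knots and length less than $J_0\ell$.

Write $e=\sum_jc_jB_j=e_1+e_0$, where $e_1$ collects the terms for which $I_j$ is long. Then $e_0$ is supported in the clusters. By (2), (8) and the partition of unity,
$$\|e_1\|_{L^2}^2\lesssim\sum_{I_j\text{ long}}c_j^2|I_j|\lesssim\|e\|_M^2\preceq N^{-2r}.\tag{10}$$

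*Step 4: values at a cluster.* Let $U$ be a cluster, and let $h_U$ be the smaller length of its two neighboring knot intervals. Put
$$\Gamma_U=N^{1/2-r}\big(1+(Nh_U)^{-1/2}\big).$$
By (8), $|e|\preceq\Gamma_U$ on both neighbors. A B-spline in $e_1$ that does not vanish on $U$ has one of these neighbors in its support. Hence (10) gives $|e_1|\preceq\Gamma_U$ on $U$.

The function $e_0\mathbf 1_U$ belongs to $V$. Its normal equation yields
$$\|e_0\mathbf 1_U\|_M\le\|(\varrho-e_1)\mathbf 1_U\|_M .$$
Since $U$ contains $O(L)$ sites, we get $|e(y_i)|\preceq\Gamma_U$ for all $y_i\in U$.

*Step 5: jumps in a cluster.* Choose a window $W\supset U$ of the form $[lJ_0\ell,(l+2)J_0\ell]$ with an integer $l\ge0$. Tildes denote the coordinate that maps $W$ onto $[0,1]$. Let
$$\mathbf x=|W|^s(\hat a_j-a_j^\circ)_{\tau_j\in U}.$$
Let $\mathbf M_U$ be the matrix with rows
$$\big((\tilde y_i-\tilde\tau_j)_+^s\big)_j\quad(y_i\in U),\qquad\big(\tilde\tau_j^{\,l}\big)_j\quad(0\le l\le s).$$
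Denote the polynomial pieces of $e$ on the two neighbors by $e_-$ and $e_+$. Both are $\preceq\Gamma_U$ on $W$, because the neighbors are long. Moreover,
$$e=e_-+\sum_j\mathbf x_j(\tilde y-\tilde\tau_j)_+^s\ \text{ on }U,\qquad e_+-e_-=\sum_j\mathbf x_j(\tilde y-\tilde\tau_j)^s .$$
Every entry of $\mathbf M_U\mathbf x$ is therefore $\preceq\Gamma_U$.

Let $P_U$ be a nonzero minor of $\mathbf M_U$ of maximal order, and note that $|P_U|\lesssim1$. Cramer's rule gives a vector $\mathbf x'$ with
$$\mathbf M_U\mathbf x'=\mathbf M_U\mathbf x,\qquad|\mathbf x'|\preceq\Gamma_U/|P_U|.$$
For $\mathbf z=\mathbf x-\mathbf x'$, the function $\sum_j\mathbf z_j(y-\tau_j)_+^s$ vanishes outside $U$ and at the sites in $U$. It thus vanishes at all sites.

Set $\mathbf v_j=|W|^s(\hat a_j-\lambda_j\gamma(1-\tau_j)^k)$. By (6), $\sum_j\mathbf v_j\mathbf z_j/\lambda_j=0$. The $\lambda_j$ are comparable, so
$$|\mathbf v|\lesssim|\mathbf v-\mathbf z|\lesssim|\mathbf x'|+\ell^s\big(\max_j|a_j^\circ|+|\gamma|/N\big).$$
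The same bound follows for $|\mathbf x|$. Using (9) and $\ell\le1/N$, we obtain
$$\|e\|_{L^\infty(U)}\preceq\Gamma_U/|P_U|+N^{-r}|\gamma|.$$
Put $Z_U=(1+(Nh_U)^{-1/2})/|P_U|$. Since $|U|\preceq1/M$ and the clusters are disjoint, (9) and (10) now give
$$\|\hat f-f\|_{L^2(\mathcal J)}^2\preceq N^{-2r}\Big(1+\gamma^2+\kappa^{-1}\sum_UZ_U^2\Big).\tag{11}$$

*Step 6: summation over clusters.* Suppose that $U$ has $J$ knots and that $P_U$ uses $J'\le J$ site rows. Each entry in a site row is either $0$ or $(\tilde y_i-\tilde\tau_j)^s$. Each variable occurs in only one row or one column. So $P_U$ is the value of a nonzero integer polynomial of degree at most $s$ in each variable, taken from a finite family that depends only on $s$ and $J_0$.

Let $\vartheta=(1-1/\log N)/s$. On the good event, we bound $\sum_UZ_U^\vartheta$ by a sum over all of the following choices:

- a window $W$;
- integers $r+1\le J\le J_0$ and $J'\le J$;
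- a polynomial in the family;
- a $J$-tuple of distinct knots and a $J'$-tuple of distinct sites in $W$.

In each term, $h_U\ge\min\{h,1/(NL)\}$, where $h$ is the distance from the chosen knots to the other knots. Conditionally on the chosen samples, $\Pr(h\le u)\lesssim Nu$ for all $u>0$. Hence $(Nh)^{-1/2}$ has bounded conditional mean. The bounded densities and Lemma 1 give
$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_UZ_U^\vartheta\Big]\preceq\ell^{-1}\sum_{J=r+1}^{J_0}\sum_{J'\le J}(N\ell)^J(M\ell)^{J'}\preceq N\kappa^{-r}.$$
Note that $0\le2/\vartheta-2s=O(1/\log N)$. By Markov's inequality, with probability tending to one,
$$\sum_UZ_U^2\le\Big(\sum_UZ_U^\vartheta\Big)^{2/\vartheta}\preceq(N\kappa^{-r})^{2s}.\tag{12}$$
In Case D we have $\gamma=0$, and the theorem follows from (11) and (12).

*Step 7: the boundary multiplier in Case P.* On $[-1,0]$, the function $g$ in (4) belongs to $\mathbb P_k$, and its coefficient of $t^{k-1}$ is $\pm k\gamma$. The derivatives of $\hat u^\dagger$ at $0$ of orders $0,\dots,k$ are fixed nonzero multiples of the moments
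$$\sum_{t_j<0}\frac{g(t_j)\,t_j^{\,l}}{mp(t_j)},\qquad l=k,\dots,0 .$$
By Chebyshev's inequality, the corresponding empirical Gram matrix of $1,t,\dots,t^k$ converges in probability to their Gram matrix under $\pi|_{[-1,0]}$. The limit is positive definite. With probability tending to one, therefore,
$$|\gamma|\lesssim\max_{l\le k}|(\hat u^\dagger)^{(l)}(0)|.$$
The function $\hat u^\dagger-u^*$ vanishes at both endpoints. So the terms with $l\le1$ are $\lesssim1+\|\hat f-f\|_{L^2}$.

On the first knot interval, $(\hat u^\dagger)''=v+e$. By (G2) and (8), the terms with $l\ge2$ are $\lesssim1+(NL)^{s+1/2}\|e\|_M\lesssim1$.

Thus $|\gamma|\lesssim1+\|\hat f-f\|_{L^2}$. For large $N$, the resulting multiple of $\|\hat f-f\|_{L^2}^2$ in (11) is absorbed by the left side. Now (12) completes the proof. ∎

### 5.4 Lower Bounds on the Ball

Up to a positive factor, almost every feature has the form
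$$\varphi_{\omega,t}(x)=(\omega\cdot x-t)_+^k,\qquad\omega\in\mathbb S^{d-1},\ t\in\mathbb R.$$
In these coordinates, $\pi$ has density proportional to $(1+t^2)^{-(d+1)/2}$. If $1-t\asymp h$ is small, the feature is supported on a cap of volume $\asymp h^{(d+1)/2}$, and
$$\|\Delta\varphi_{\omega,t}\|_{L^2(\rho_I)}^2\asymp h^{2k-4+(d+1)/2}.\tag{13}$$

Both proofs single out one such feature. Let $G\subset\mathbb S^{d-1}\times[0,1]$, possibly depending on the collocation points, and let $|G|$ be its product measure. Since $p\ge1/D$, each parameter can be generated by a mixture. With probability $c|G|$ it is *marked* and uniform on $G$. Otherwise it follows the complementary law.

Some parameter is marked with probability at least $1-e^{-cm|G|}$. Let $\varphi=\varphi_{\omega,t}$ be the first marked feature, and let $V_0$ be the span of the other $m-1$ features. Given its index, the other parameters and the collocation points, $(\omega,t)$ is uniform on $G$.

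**Lemma 9.** *Suppose that $\mathcal O\varphi\notin\mathcal OV_0$ and $\mathcal Ou^*=\lambda\,\mathcal O\varphi$. Then $\mathrm{LS}(u^*)\subset\lambda\varphi+V_0$ and $\hat u^\dagger=\lambda\varphi$.*

*Proof.* The minimal empirical residual is zero. If $\lambda'\varphi+v$ is a minimizer with $v\in V_0$, then $(\lambda-\lambda')\mathcal O\varphi=\mathcal Ov$, so $\lambda'=\lambda$. The coefficient norm is then smallest when all other coefficients vanish. ∎

*Proof of Theorem 6.* We find a harmonic function with the same observations as $\varphi$. Let $a>0$ be small, and set
$$h=an^{-2/(d+1)},\qquad G=\mathbb S^{d-1}\times[1-2h,1-h].$$
We choose $a$ first, depending on $\delta$, and then $C_\delta$ and $c_\delta$. The hypothesis makes $n$, $n/m$ and $mh$ as large as we wish. In particular, a marked feature exists with probability close to one. By $q_I\le D$, its cap contains an interior collocation point with probability $O(a^{(d+1)/2})$.

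*Step 1: the observations identify the feature.* Let $K=\lfloor anh^{(d-1)/2}\rfloor$, which we may assume is at least $2$. Choose $K'\asymp h^{-(d-1)/2}$ directions whose caps of depth $2h$ are disjoint. Rotate them by one uniformly random rotation to obtain directions $\omega_l$. With $\xi$ uniform on $[0,1]$, put
$$t_\nu=1-2h+(\nu+\xi)h/K,\qquad0\le\nu<K.$$
A uniformly chosen member of the family $\{(\omega_l,t_\nu)\}$ is uniform on $G$. The family has $KK'\asymp an$ members.

Call a member *visible* if the band $t_\nu<\omega_l\cdot x\le t_\nu+h/K$ contains a boundary collocation point. The band has $\rho_B$-measure $\asymp h^{(d-1)/2}/K\gtrsim1/(an)$. A member is thus invisible with probability at most $e^{-c/a}$.

The observation vectors of the visible members are linearly independent. Indeed, different directions give disjoint supports, and for a fixed direction the band points give a triangular system. At most $m$ of these vectors can therefore lie in $\mathcal OV_0$. Hence
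$$\Pr(\mathcal O\varphi\in\mathcal OV_0)\le e^{-c/a}+\frac{Cm}{an}.$$

*Step 2: a smoother function with the same boundary samples.* Choose a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{j\ge0}\chi(2^jz)=1$ for $0<z\le1$. On $\partial\Omega$, decompose
$$\varphi=\sum_{j\ge0}\varphi_j,\qquad\varphi_j(x)=\varphi(x)\,\chi\Big(\frac{2^j(\omega\cdot x-t)}{2h}\Big).$$
Put $h_j=2^{-j}\sqrt h$. On the cap, the tangential gradient of $\omega\cdot x$ is $O(\sqrt h)$ and its higher derivatives are bounded. Therefore
$$|\nabla^l\varphi_j|\lesssim(2^{-j}h)^kh_j^{-l}.$$

Let $X_j$ be the set of boundary collocation points in the support of $\varphi_j$. Then $\mathbb E|X_j|\lesssim n2^{-j}h^{(d-1)/2}$. Mollify the indicator of the $h_j/2$-neighborhood of $X_j$ to obtain a cutoff $\psi_j$. It equals one on $X_j$, is supported in the $h_j$-neighborhood of $X_j$, and satisfies $|\nabla^l\psi_j|\lesssim h_j^{-l}$.

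The finite sum $g=\sum_j\psi_j\varphi_j$ agrees with $\varphi$ at every boundary collocation point. For integers $l\ge0$, and by interpolation for real $l\ge0$,
$$\|\psi_j\varphi_j\|_{H^l(\partial\Omega)}^2\lesssim|X_j|\,h_j^{d-1-2l}(2^{-j}h)^{2k}.$$
For $l=k+d/2$, the right side is $|X_j|h^k/h_j$. Its mean is $O(nh^{k+d/2-1})$, uniformly in $j$. Also, all $X_j$ with $j>2\log_2n$ are empty with probability $1-O(1/n)$. By the triangle and Markov inequalities, with probability at least $1-a-O(1/n)$,
$$\|g\|_{H^{k+d/2}(\partial\Omega)}^2\lesssim a^{-2}\,nh^{k+d/2-1}\log^2n.\tag{14}$$

*Step 3: the target.* Let $u^*$ be the harmonic extension of $g$. By elliptic regularity [19] and (3), $\|u^*\|_{\mathcal H}\lesssim\|g\|_{H^{k+d/2}(\partial\Omega)}$. If the cap contains no interior point, then $\mathcal Ou^*=\mathcal O\varphi$.

With the stated choice of constants, all the events above hold with probability at least $1-\delta$. Lemma 9 then gives $\hat u^\dagger=\varphi$. Since $\Delta u^*=0$, (13) and (14) yield
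$$E^\dagger_{m,n}\ge\frac{\|\Delta\varphi\|_{L^2(\rho_I)}^2}{\|u^*\|_{\mathcal H}^2}\gtrsim\frac{a^2\,h^{k-5/2}}{n\log^2n}.$$
Substituting the value of $h$ proves the theorem. ∎

*Proof of Theorem 7.* We find a feature that is observed at only one point, where it is very small. Let $a>0$ be small, and set
$$\epsilon=an^{-1/(d-1)},\qquad\zeta=a^{-d}/m .$$
For small $c_\delta$, the hypothesis gives $\zeta\le\epsilon^2/128$.

Call a boundary collocation point *isolated* if no other collocation point lies within distance $\epsilon$. A given boundary point fails to be isolated with probability $O(a^{d-1})$. So at least $n_B/2$ points are isolated with probability $1-O(a^{d-1})$. Condition on such a collocation set.

For each isolated $x_i$, let
$$G_i=\big\{(\omega,t):\ \epsilon/16\le|\omega-x_i|\le\epsilon/8,\ \ 0<\omega\cdot x_i-t\le\zeta\big\}.$$
These sets are disjoint and have equal measure $\asymp\epsilon^{d-1}\zeta$. Their union $G$ satisfies $m|G|\gtrsim1/a$. A marked feature thus exists with probability at least $1-e^{-c/a}$, and the associated point $x_i$ is uniform among the isolated points.

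On $G_i$ we have $\epsilon^2/512\le1-t\le\epsilon^2/64$. A point $x\in\overline\Omega$ with $\omega\cdot x>t$ satisfies $|x-\omega|^2<2(1-t)$, and hence $|x-x_i|<\epsilon/2$. This has two consequences.

First, $\mathcal O\varphi$ is a nonzero multiple of the $i$-th coordinate vector. The space $\mathcal OV_0$ contains at most $m$ coordinate vectors, so
$$\Pr(\mathcal O\varphi\in\mathcal OV_0)\le2m/n_B.$$

Second, features from different sets $G_i$ are orthogonal in the residual inner product. Let $\Pi$ be the orthogonal projection onto $V_0$. If one normalized feature is drawn from each $G_i$, the squared norms of their projections sum to at most $\dim V_0\le m$. Averaging gives
$$\mathbb E\,\frac{\|\Pi\varphi\|_{\mathcal R}^2}{\|\varphi\|_{\mathcal R}^2}\le\frac{2m}{n_B}.$$
By Markov's inequality and (13), with probability at least $1-4m/n_B$,
$$\operatorname{dist}_{\mathcal R}(\varphi,V_0)^2\ge\tfrac12\|\varphi\|_{\mathcal R}^2\gtrsim\epsilon^{4k+d-7}.\tag{15}$$

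Fix a smooth $\psi$, compactly supported in the open unit ball, with $\psi(0)=1$. Let $u^*(x)=\psi((x-x_i)/\epsilon)$. By scaling and (3),
$$\|u^*\|_{\mathcal H}^2\lesssim\epsilon^{-2k-1},\qquad\|u^*\|_{\mathcal R}^2\lesssim\epsilon^{d-4}.$$
Moreover, $\mathcal Ou^*=\lambda\,\mathcal O\varphi$ with $\lambda=1/\varphi(x_i)\ge\zeta^{-k}$. By Lemma 9 and (15), every minimizer satisfies
$$\|\hat u\|_{\mathcal R}^2\gtrsim\zeta^{-2k}\epsilon^{4k+d-7}\ge\epsilon^{d-7}.$$
For small $a$, this dominates $\|u^*\|_{\mathcal R}^2$. Normalizing the target gives
$$E^{\rm best}_{m,n}\gtrsim\zeta^{-2k}\epsilon^{6k+d-6}.$$
Choose $a$, and then $C_\delta$ and $c_\delta$, so that the failure probabilities sum to at most $\delta$. Substituting $\zeta$ and $\epsilon$ proves the theorem. ∎

## 6 Conclusions

For the Poisson equation with $\mathrm{ReLU}^k$ features, $k\ge3$, the two-stage bound of [2] does not extend to the direct least-squares estimator under the same sampling. On the interval, we determined the error of the minimum-norm solution up to logarithms for every positive oversampling exponent, on both sides of $m=n$. On the ball, the minimum-norm solution loses a power of $m$ in every dimension under mild polynomial oversampling. From dimension four on, there is a range of polynomial oversampling in which the worst-case error diverges for every selection rule.

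We do not claim that the exponents on the ball are sharp. In dimensions two and three, our bound covers only the minimum-norm solution. All results concern exact, unregularized least squares with collocation points independent of the realized features. They do not address truncated or penalized solvers, feature-dependent sampling, or analytic activations.

## Appendix A Auxiliary Results

*Proof of Lemma 1.* Suppose that $P$ has degree $e\le s$ in its last variable, with leading coefficient $P_1$. Wherever $P_1\ne0$, factor $P=P_1\prod_{i=1}^e(y-z_i)$ over $\mathbb C$. Hölder's inequality gives
$$\int_0^1|P|^{-\vartheta}dy\le|P_1|^{-\vartheta}\sup_{z\in\mathbb C}\int_0^1|y-z|^{-e\vartheta}dy\le\frac{2\,|P_1|^{-\vartheta}}{1-s\vartheta}.$$
Repeat the argument for $P_1$. The process ends with a nonzero integer. ∎

*Proof of Lemma 2.* Let $\nu=k-2+(d+1)/2$. By (3) and elliptic regularity [19], $\mathcal P$ is an isomorphism from $\mathcal H$ onto $H^\nu(\Omega)\times H^{\nu+3/2}(\partial\Omega)$. The embedding of the first factor into $L^2$ has singular values $\asymp j^{-\nu/d}$ [20]. Those of the second factor decay faster, and for $d=1$ that factor is two-dimensional. Hence $\mu_j\asymp j^{-2\nu/d}$, as claimed.

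Each density in [2] has the form
$$\frac12+\frac{\Lambda_\lambda}{2\int\Lambda_\lambda},\qquad\Lambda_\lambda(x)=\sum_j\frac{\xi_j}{\xi_j+\lambda}e_j(x)^2=\sup_{g\neq0}\frac{g(x)^2}{\|g\|_{L^2}^2+\lambda\|g\|_{\mathcal G}^2}.$$
Here $0<\lambda\lesssim1$, and $\mathcal G$ is an RKHS whose integral operator has eigenpairs $(\xi_j,e_j)$. All these densities are at least $1/2$.

For $q_I$, we have $\mathcal G=\Delta\mathcal H=H^\nu(\Omega)$. For $p$ with $d=1$, $\mathcal G$ is the range of $Q^*$. This space embeds in $H^\nu(-1,1)$ by the description in Section 5.1, since $\nu=r$. In both cases $\xi_j\asymp j^{-2\nu/d}$, so $\int\Lambda_\lambda\asymp\lambda^{-d/(2\nu)}$. Since $\nu>d/2$, the Gagliardo–Nirenberg inequality gives
$$\|g\|_{L^\infty}^2\lesssim\lambda^{-d/(2\nu)}\big(\|g\|_{L^2}^2+\lambda\|g\|_{H^\nu}^2\big).$$
These two densities are therefore bounded. Finally, $q_B\le3/2$ for $d=1$, because the boundary has two points. For $d\ge2$, rotation invariance gives $q_B\equiv1$. ∎
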